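\documentclass{article}

\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dfgt}{\mbox{\textsc{DFGT}}}
\newcommand{\push}{\mbox{\textsc{Push}}}
\newcommand{\refresh}{\mbox{\textsc{Refresh}}}

\begin{document}

\title{A Short Proof of the Relative Error Guarantee for\\
Dual-Tree Fast Gauss Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel density estimation spends most of its time on sums of
kernels. The dual-tree fast Gauss transform of Lee, Gray and Moore
approximates Gaussian sums by three kinds of series expansion, and
their main theorem states that every computed sum is within a
prescribed relative error. We give a short, self-contained proof of
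this theorem. First, we obtain the three truncation bounds from one
calculation, in which the Gaussian is an average of plane waves and
only the function $e^{iy}$ is expanded. No inequality for Hermite
functions and no infinite series is needed. Second, we verify the
recursion by one inequality along the path from the root to a query
point. The proof covers every dimension, order and kind of expansion,
with the pruning tests unchanged. This includes the
far-field-to-local test as printed, which accepts nodes twice as wide
as the original error lemma allows.
\end{abstract}

\section{Introduction}
Kernel density estimation (KDE) places a kernel of bandwidth $h$ on
each point of a reference set $\cR\subset\mathbb{R}^D$ and evaluates
the total at each point of a query set $\cQ\subset\mathbb{R}^D$.
Direct evaluation takes $|\cQ||\cR|$ kernel calls, and the work is
repeated for every bandwidth tried in cross-validation. One therefore
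approximates, and needs to know that the approximation is accurate
even where the density is small.

\subsection{Approximation of Gaussian Kernel Sums}
Dividing all coordinates by $h$, we assume throughout that $h=1$. For
$R\subseteq\cR$ put
\[
K(x)=e^{-\|x\|^2/2},\qquad G(q,R)=\sum_{r\in R}K(q-r).
\]
\begin{defn}{\bf (Relative error guarantee)}
An algorithm meets the relative tolerance $\epsilon$ if its outputs
satisfy $|\widetilde G(q,\cR)-G(q,\cR)|\le\epsilon\,G(q,\cR)$ for
all $q\in\cQ$.
\end{defn}
The main theorem of Lee, Gray and Moore~\cite[Theorem~3.10]{lgm11} is
that their dual-tree fast Gauss transform (DFGT), first presented
in~\cite{lgm06}, meets any tolerance it is given.

\subsection{Previous Approaches}
Three lines of earlier work bear on the proof:
\begin{enumerate}
\item bounds on the error of a truncated expansion;
\item rules for dividing the error among pairs of tree nodes;
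\item representations of the Gaussian by plane waves.
\end{enumerate}

\noindent{\bf Truncation bounds.} The expansions are due to Greengard
and Strain~\cite{gs91}, whose error estimate was corrected by Baxter
and Roussos~\cite{br02} and later sharpened by Wan and
Karniadakis~\cite{wk06}. Following~\cite{br02}, Lemmas~3.3--3.5
of~\cite{lgm11} factor the kernel by coordinates, bound each term of
an infinite series by Sz\'asz's inequality for Hermite
functions~\cite{szasz51}, and sum the tails. The far-field-to-local
case requires three double sums. Wang and Greengard~\cite{wg18} argue
similarly from Cram\'er's inequality. The analysis closest to ours is
that of Lee and Gray~\cite{lg06}, who replace tails by Taylor
remainders. They truncate by total degree, so their bounds concern a
different algorithm. They still use the Hermite inequality, and they
estimate a separate double sum for the far-field-to-local case. We
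borrow the factorization from~\cite{br02} and the use of a remainder
from~\cite{lg06}.

\medskip\noindent{\bf Dual-tree error control.} The rule that gives a
reference node a share of the error proportional to its size goes
back to Gray and Moore~\cite{gm03}. Lee and
Gray~\cite[Theorem~2]{lg06} show in a few lines that the shares add
up correctly, taking the truncation bounds and the running lower
bound as given. The last step of our proof is theirs. The running
bounds are verified routine by routine
in~\cite[Theorem~3.8]{lgm11}. Curtin et al.~\cite{curtin13} separate
the traversal from the pruning rule for dual-tree algorithms in
general; their KDE example uses centroids and an absolute tolerance.

\medskip\noindent{\bf Plane waves.} The Fourier integral of the
Gaussian is the basis of the fast transforms in~\cite{gsun98,svg10}
and of random Fourier features~\cite{rr07}. Those methods discretize
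the integral, whereas we use it only in the analysis. Bounding the
Taylor remainder of a characteristic function by an absolute moment
is a standard device in probability~\cite[Section~XV.4]{feller}.

\subsection{Our Contribution}
We prove the theorem from one lemma and one invariant.
Lemma~\ref{lem:error} replaces the three truncation lemmas
of~\cite{lgm11} and the inequality of Sz\'asz on which they rest. It
uses Taylor's formula for $e^{iy}$ and two moments of a normal
variable. The invariant~\eqref{eq:invariant} replaces the separate
inductions over the routines. The two operators that move expansions
between tree levels need only the binomial theorem.

The proof also supplies two things missing from the original
argument. The proof of Theorem~3.10 in~\cite{lgm11} is written out
for exhaustive and centroid evaluation only, and ours treats all
methods and orders together. In addition, Algorithm~6 of~\cite{lgm11}
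evaluates the bound of Lemma~3.5 with the parameter $r$ equal to a
quarter of the longest side of the two boxes, while that lemma needs
$r$ to exceed half of that side. Lemma~\ref{lem:error} shows that the
test is valid under either choice.

\subsection{Structure of This Paper}
Section~\ref{sec:technique} states the algorithm.
Section~\ref{sec:analysis} bounds the truncation error and then
proves the theorem.

\subsection{Notations}
The sets $\cQ$ and $\cR$ are finite and nonempty, and repeated points
count as distinct. For multi-indices we use the usual $|\alpha|$,
$\alpha!$, $x^\alpha$ and $\partial^\alpha$. The inequalities
$\alpha\le\gamma$ and $\alpha<p$ are meant in every coordinate. As
in~\cite{lgm11}, arithmetic is exact and each series routine is taken
to compute the formula that defines it; the array-level listings in
the appendix of~\cite{lgm11} play no role.

\section{Computational Technique}
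\label{sec:technique}
This section restates DFGT \cite[Algorithms~4--15]{lgm11} in the
notation of our proof.

\subsection{Spatial Trees}
Each of $\cQ$ and $\cR$ is the root of a finite binary tree of
subsets, in which the children of a node partition it. A node $N$ has
a bounding box, with center $N.c$ and longest side $2\rho(N)$. Thus
$\|y-N.c\|_\infty\le\rho(N)$ for $y\in N$. If $d^u(Q,R)$ is the
largest distance between points of the boxes of $Q$ and $R$, then
\begin{equation}
\delta(Q,R):=|R|\,e^{-d^u(Q,R)^2/2}\le G(q,R)\qquad(q\in Q).
\label{eq:delta}
\end{equation}

\subsection{Series Expansions and Their Tests}
For an order $p\ge1$ define
\begin{equation}
P_p(x;a,b)=\sum_{\alpha<p}\sum_{\beta<p}
\partial^{\alpha+\beta}K(x)\,\frac{a^\beta}{\beta!}\,\frac{b^\alpha}{\alpha!}.
\label{eq:P}
\end{equation}
Given nodes $Q$ and $R$, each of the three methods writes
$q-r=x+a+b$ as in the table below, and replaces $G(q,R)$ by
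$\widehat G(q,R)=\sum_{r\in R}P_p(x;a,b)$ for $q\in Q$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Method & $x$ & $a$ & $b$ & $m$ & $\rho$\\
\hline
$\mathsf F$: far-field & $q-R.c$ & $0$ & $R.c-r$ & $1$ & $\rho(R)$\\
$\mathsf D$: direct local & $Q.c-r$ & $q-Q.c$ & $0$ & $1$ & $\rho(Q)$\\
$\mathsf T$: far-field-to-local & $Q.c-R.c$ & $q-Q.c$ & $R.c-r$ & $2$
& $\max\{\rho(Q),\rho(R)\}$\\
\hline
\end{tabular}
\end{center}
These are the expansions with coefficients (20)--(22)
in~\cite{lgm11}, because the Hermite functions used there satisfy
$h_\alpha(x/\sqrt2)=(-\sqrt2)^{|\alpha|}\partial^\alpha K(x)$ by
definition. With $m$ and $\rho$ from the table, let
\begin{equation}
B_m(\rho,p)=\sum_{k=0}^{D-1}\binom Dk U^kV^{D-k},\qquad
U=\frac{(1-\rho^p)^m}{(1-\rho)^m},\qquad
V=\frac{1-(1-\rho^p)^m}{(1-\rho)^m\sqrt{p!}}.
\label{eq:B}
\end{equation}
A method and an order are \emph{admissible} for a threshold $\tau$ if
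$\rho<1$ and $|R|\,B_m(\rho,p)\le\tau$. For $m=1$ this is the test in
Algorithms~4 and~5 of~\cite{lgm11}, whose parameter $r$ is $\rho$.
For $m=2$ it is the test in Algorithm~6, whose $2r$ is $\rho$. We
also allow $\rho$ to be replaced by any larger number below $1$,
which covers the stricter test suggested by Lemma~3.5
of~\cite{lgm11}.

\subsection{Translation Operators}
\label{sec:translation}
Methods $\mathsf F$ and $\mathsf T$ use the points of $R$ through the
moments $\sum_{r\in R}(R.c-r)^\alpha/\alpha!$. Methods $\mathsf D$
and $\mathsf T$ yield a polynomial in $q$, stored in powers of
$q-Q.c$. DFGT passes moments up the reference tree and polynomials
down the query tree. Up to the scaling of coefficients, both
operators, (26) and (27) in~\cite{lgm11}, move a center from $c$ to
$c'$ by the binomial identity
\[
\frac{(u+v)^\gamma}{\gamma!}
=\sum_{\alpha\le\gamma}\frac{u^\alpha}{\alpha!}\,
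\frac{v^{\gamma-\alpha}}{(\gamma-\alpha)!}.
\]
Here $(u,v)=(c-r,\,c'-c)$ for moments and $(u,v)=(q-c',\,c'-c)$ for
polynomials. Only indices $\alpha\le\gamma$ occur, so no term is lost
to truncation. Hence the stored moments are exact, and passing a
polynomial down does not change its values.

\subsection{The Dual-Tree Recursion}
A query node $Q$ stores a cached lower bound $Q.G$, a postponed
increment $Q.\Delta$, and a polynomial $Q.L$. We regard the points of
a query leaf as its children, while still calling it a leaf, and give
them the same fields. For a point $q$, the field $q.\Delta$ is the
bound called $G^l(q,\cR)$ in~\cite{lgm11}, $q.L$ is a constant, and
$q.G$ stays zero. All fields start at zero. The bounds are moved by
two operations:
\begin{itemize}
\item $\push(Q)$ adds $Q.\Delta$ to $C.\Delta$ for every child $C$ of
$Q$, and then sets $Q.\Delta$ to zero.
\item $\refresh(Q)$ sets $Q.G$ to the minimum of $C.G+C.\Delta$ over
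the children $C$ of $Q$.
\end{itemize}

\begin{algorithm}[ht]
\caption{$\dfgt(Q,R)$: The recursion of Lee, Gray and Moore.}
\label{alg:dfgt}
\begin{algorithmic}
\STATE $\tau\leftarrow\epsilon\,\frac{|R|}{|\cR|}\,
\bigl(Q.G+Q.\Delta+\delta(Q,R)\bigr)$
\IF{a method and an order admissible for $\tau$ are selected}
\STATE add $\delta(Q,R)$ to $Q.\Delta$
\STATE for $\mathsf F$, add $\widehat G(q,R)$ to $q.L$ for each $q\in Q$
\STATE for $\mathsf D$ or $\mathsf T$, add the polynomial
$\widehat G(\cdot,R)$ to $Q.L$
\ELSIF{$Q$ and $R$ are leaves}
\STATE $\push(Q)$
\STATE add $G(q,R)$ to $q.\Delta$ and to $q.L$ for each $q\in Q$
\STATE $\refresh(Q)$
\ELSIF{$Q$ is a leaf}
\STATE $\dfgt(Q,R')$ for each child $R'$ of $R$
\ELSE
\STATE $\push(Q)$
\STATE $\dfgt(Q',R')$ for all children $Q'$ of $Q$ and $R'$ of $R$
(with $R'=R$ if $R$ is a leaf)
\STATE $\refresh(Q)$
\ENDIF
\end{algorithmic}
\end{algorithm}

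Algorithm~\ref{alg:dfgt} is called on the two roots. Its first branch
is a \emph{prune}. In~\cite{lgm11} a cost estimate decides which
admissible choice to select, if any; our proof allows any rule. We
have left out the running upper bounds, which affect neither the
tests nor the output. A final pass moves all polynomials down to the
leaves and evaluates them. By Section~\ref{sec:translation}, the
output is
\begin{equation}
\widetilde G(q,\cR)=\sum_{N}N.L(q),
\label{eq:output}
\end{equation}
where $N$ runs over the path from the query root to $q$, both ends
included.

\section{Error Analysis of the Dual-Tree Fast Gauss Transform}
\label{sec:analysis}

\subsection{Mathematical Preliminaries}
\noindent{\bf The Gaussian as an average.} Let
$\omega=(\omega_1,\dots,\omega_D)$ have independent standard normal
coordinates. Its characteristic function is $K$, so differentiation
under the expectation gives
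\begin{equation}
\partial^\gamma K(x)=\E\bigl[(i\omega)^\gamma e^{i\omega\cdot x}\bigr].
\label{eq:fourier}
\end{equation}

\noindent{\bf Taylor's formula.} For real $y$, all derivatives of
$e^{iy}$ have modulus one. The integral form of the remainder
therefore gives
\begin{equation}
\sum_{n<p}\frac{(iy)^n}{n!}=e^{iy}\bigl(1+\theta(y)\bigr),
\qquad|\theta(y)|\le\frac{|y|^p}{p!}.
\label{eq:taylor}
\end{equation}

\noindent{\bf Normal moments.} The moments $\mu_n=\E|\omega_1|^n$
satisfy $\mu_0=1$, $\mu_1\le1$ and, by integration by parts,
$\mu_{n+2}=(n+1)\mu_n$. Hence
\begin{equation}
\mu_p\le\sqrt{p!},\qquad
\mu_{2p}=\prod_{k=1}^p(2k-1)\le3\,(p!)^{3/2}.
\label{eq:moments}
\end{equation}
The first bound follows by induction from
$n+1\le\sqrt{(n+1)(n+2)}$. For the second, $2k-1\le k^{3/2}$ holds
for $k=1$, $k=3$ and $k\ge4$, and the factor with $k=2$ is $3$.

\subsection{Truncation Error Bound}
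\begin{lem}
\label{lem:error}
{\bf One error bound for all three expansions:} Let $p\ge1$ and
$x,a,b\in\mathbb{R}^D$, with $\|a\|_\infty,\|b\|_\infty\le\rho<1$.
Then
\[
|P_p(x;a,b)-K(x+a+b)|\le B_m(\rho,p)
\]
holds with $m=2$, and also with $m=1$ if $a=0$ or $b=0$.
\begin{proof}
Substitute~\eqref{eq:fourier} into~\eqref{eq:P}. The sum factors by
coordinates, and~\eqref{eq:taylor} turns it into
\[
P_p(x;a,b)=\E\Bigl[e^{i\omega\cdot(x+a+b)}
\prod_{d=1}^D\bigl(1+\theta(\omega_da_d)\bigr)
\bigl(1+\theta(\omega_db_d)\bigr)\Bigr].
\]
Without the product, the right side would be $K(x+a+b)$. Multiplying
out shows that $|\prod_j(1+z_j)-1|\le\prod_j(1+|z_j|)-1$ for complex
$z_j$. Since $\theta(0)=0$ and the $\omega_d$ are independent,
\begin{equation}
|P_p(x;a,b)-K(x+a+b)|\le\bigl(\E[(1+Y)^m]\bigr)^D-1,
\qquad Y=\frac{|\rho\,\omega_1|^p}{p!}.
\label{eq:core}
\end{equation}
It remains to compare this with~\eqref{eq:B}. Put $s=\rho^p\le\rho$.
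By~\eqref{eq:moments}, $\E Y\le s/\sqrt{p!}$ and
$\E Y^2\le3s^2/\sqrt{p!}$. On the other hand, $1-\rho\le1-s$ gives
\[
\sqrt{p!}\;V\ge(1-s)^{-m}-1\ge
\begin{cases}s,&m=1,\\ 2s+3s^2,&m=2.\end{cases}
\]
So $\E[(1+Y)^m]\le1+V$ in both cases. Finally,
$(1+V)^D-1\le B_m(\rho,p)$ because $U\ge1$.
\end{proof}
\end{lem}

\subsection{The Global Error Guarantee}
\begin{thm}
For every $\epsilon\ge0$ and every $q\in\cQ$, the output of DFGT
satisfies
\[
|\widetilde G(q,\cR)-G(q,\cR)|\le\epsilon\,G(q,\cR).
\]
\begin{proof}
Fix $q$, and let $N_0,\dots,N_k$ be the path from the query root
$N_0$ to $N_k=q$. Only calls $\dfgt(Q,R)$ with $q\in Q$ change fields
on this path, so we consider only those. Such a call \emph{settles}
$R$ if it takes one of the first two branches. Otherwise it makes
subcalls, and the reference nodes of those that contain $q$ partition
$R$. Consequently the nodes settled during the whole run partition
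$\cR$.

Let $S$ be the union of the nodes settled so far. We claim that at
all times
\begin{equation}
\ell_j:=N_j.G+\sum_{n\le j}N_n.\Delta\;\le\;G(q,S)
\qquad(0\le j\le k).
\label{eq:invariant}
\end{equation}
Both sides start at zero, and no $\Delta$ is ever negative. There are
three kinds of update.
\begin{itemize}
\item $\push(N_j)$ lowers $\ell_j$ by $N_j.\Delta$ and leaves the
other $\ell$'s unchanged.
\item $\refresh(N_j)$ changes only $\ell_j$, and makes it at most
$\ell_{j+1}$.
\item Settling $R$ adds at most $G(q,R)$ to a single $\Delta$ on the
path, by~\eqref{eq:delta}, and adds exactly $G(q,R)$ to $G(q,S)$.
\end{itemize}
Each preserves~\eqref{eq:invariant}, which proves the claim.

Now consider the start of a call that prunes $(Q,R)$, with $Q=N_j$.
The node $R$ is disjoint from $S$, so
\[
Q.G+Q.\Delta+\delta(Q,R)\le\ell_j+G(q,R)\le G(q,S)+G(q,R)\le G(q,\cR).
\]
Lemma~\ref{lem:error}, summed over $r\in R$, and admissibility then
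give
\[
|\widehat G(q,R)-G(q,R)|\le|R|\,B_m(\rho,p)\le\tau
\le\epsilon\,\frac{|R|}{|\cR|}\,G(q,\cR).
\]
By~\eqref{eq:output}, the output has one summand for each settled
node $R$, namely $\widehat G(q,R)$ if $R$ was pruned and $G(q,R)$
otherwise. The sizes of the settled nodes add up to $|\cR|$, so the
errors add up to at most $\epsilon\,G(q,\cR)$.
\end{proof}
\end{thm}

\section{Conclusion}
The three expansions of DFGT are cases of one Taylor polynomial, and
its error is an average of errors for plane waves. This fact and one
invariant along a path prove the relative error guarantee for the
original tests. The restriction $\rho<1$ entered only in the
comparison with those tests. Inequality~\eqref{eq:core} holds for
nodes of any size, so the theorem remains true if its right side is
used in place of $B_m(\rho,p)$ and the restriction is dropped. We
have not measured the effect of that change on running time.

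\end{document}
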